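\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{\textbf{Curvature-Scaled SAM:\\ A Short Convergence Proof via Sublevel Sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Curvature-Scaled Sharpness-Aware Minimization (CS-SAM) divides both steps of SAM by a bound on the local curvature. Oikonomou and Loizou, who introduced the method, proved nonconvex, convex, and Polyak--\L{}ojasiewicz rates for it under $(L_0,L_1)$- and $(H_0,H_1)$-smoothness. We give a short, self-contained proof of all six rates with the same constants. The main change is in the convex case, where we do not estimate the error caused by the perturbation. Instead, we observe that the sublevel set of the perturbed point contains a certain triangle with a vertex at the minimizer. One gradient inequality then shows that the distance to the minimizer cannot increase. This argument also removes the additional parameter restriction in the original convex rates. For the $(H_0,H_1)$ model, a first-order differential inequality replaces a second-order comparison argument and its case distinctions.
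\end{abstract}

\section{Introduction}
\label{sec:intro}

Sharpness-Aware Minimization (SAM) updates a point using the gradient at a nearby point of higher loss \citep{foret2021}. The nearby point lies along the gradient, either at a fixed distance or, in the unnormalized variant, at a distance proportional to the gradient norm \citep{andriushchenko2022}. Neither choice accounts for curvature that varies from place to place. For this reason, \citet{oikonomou2026cs} proposed Curvature-Scaled SAM:
\begin{equation}
    y_t=x_t+\rho V(x_t),\qquad x_{t+1}=x_t-\gamma V(y_t),
    \qquad\text{where } V(x):=\frac{\nabla f(x)}{M(x)}.
    \tag{CS-SAM}\label{eq:cssam}
\end{equation}
Here $\rho\ge0$, $\gamma>0$, and the \emph{curvature scale} $M$ bounds the Hessian norm.

\medskip\noindent
The objective $f:\R^d\to\R$ is of class $C^2$, with $f_\star:=\inf f>-\infty$. Every statement in this paper assumes one of the following two models, with $M$ the corresponding scale: for all $x\in\R^d$,
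\begin{align}
    \norm{\nabla^2f(x)}&\le M_L(x):=L_0+L_1\norm{\nabla f(x)},
    && L_0>0,\ L_1\ge0,\label{eq:L}\\
    \norm{\nabla^2f(x)}&\le M_H(x):=H_0+H_1\bigl(f(x)-f_\star\bigr),
    && H_0,H_1\ge0,\ f\text{ nonconstant}.\label{eq:H}
\end{align}
The first model is due to \citet{zhang2020}; for the second, see \citet{vaswani2025} and \citet{alimisis2025}. Both scales are positive (Lemma~\ref{lem:scale}), so the method is well defined. Stationary points are fixed by the iteration, and we need no stopping rule.

\medskip\noindent
The main results of \citet[Theorems~3.1 and~3.2]{oikonomou2026cs} are three rates for each model. All six assume
\begin{equation}
    \chi:=2-e^\rho-e^{3\rho}\,\frac{e^\gamma-1-\gamma}{\gamma}>0,
    \label{eq:chi}
\end{equation}
and the two convex rates also assume
\begin{equation}
    c_0:=1-\frac{\rho(e^\rho-1)+\gamma e^{3\rho}/2}{2\log2-1}\ge0.
    \label{eq:c0}
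\end{equation}
The convex case is the delicate one, because the iterates must stay within their initial distance of a minimizer although the gradient is taken at $y_t$ and applied at $x_t$. The original proof, the only one we know of, moves each term from $y_t$ back to $x_t$ and bounds the resulting errors by multiples of $f(x_t)-f_\star$. Condition \eqref{eq:c0} says that these errors add up to at most the gain. We show that they need not be estimated at all.

\subsection{Main Contributions}

\paragraph{$\diamond$ A geometric proof of the distance bound.}
The distance to a minimizer $x_\star$ does not increase as soon as the point $x_\star+\rho V(x_t)+\frac\gamma2V(y_t)$ lies in the sublevel set of $y_t$. Theorem~\ref{thm:distance} places it there by writing it as a convex combination of three points of that set. The only requirement is $\rho+\gamma/2\le\log2$.

\paragraph{$\diamond$ A direct treatment of the loss scale.}
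The analysis needs $\sqrt{H_1}\norm{\nabla f}\le M_H$. The original proof deduces this from a sharper inequality, obtained by solving a second-order comparison equation and minimizing its solution. Lemma~\ref{lem:scale} proves the needed bound in a few lines, with no separate arguments for $H_0=0$ or $H_1=0$.

\paragraph{$\diamond$ The same six rates under one condition.}
Theorems~\ref{thm:L} and~\ref{thm:H} give the original bounds under \eqref{eq:chi} alone, with a common proof. No result from the optimization literature is used without proof.

\medskip\noindent
Table~\ref{tab:comparison} lists the steps that change and the step that we keep.

\begin{table}[t]
\centering\small
\caption{The original proof and the present one. Lemma numbers in the middle column refer to the original paper.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.19\linewidth}p{0.42\linewidth}p{0.32\linewidth}@{}}
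\toprule
Step & \citet{oikonomou2026cs} & This paper\\
\midrule
Loss scale & Case distinctions, hyperbolic comparison function, variation of constants (B.7, B.8) & One first-order inequality\\
\addlinespace
Descent & Exponential Taylor bound and gradient distortion (B.2, B.4, B.5) & The same computation\\
\addlinespace
Distance to $x_\star$ & Gradient distortion, ratio of scales, and two error terms bounded by the gap (B.3, B.4, B.6) & Taylor bound at two points and convexity of a sublevel set\\
\addlinespace
Convex rates need & $\chi>0$ and $c_0\ge0$ & $\chi>0$\\
\bottomrule
\end{tabular}
\end{table}

\section{From growth bounds to sublevel sets}
\label{sec:step}

This section studies a single iteration, written $y=x+\rho V(x)$ and $x^+=x-\gamma V(y)$. We first bound the decrease of the objective and then the distance to a minimizer. The proofs are in Appendix~\ref{app:step} and rest on the one lemma of Appendix~\ref{app:lemma}.

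\subsection{Growth along scaled gradients and descent}

Smoothness enters through three inequalities, each obtained by integrating the one before.

\begin{proposition}[Growth bounds]
\label{prop:growth}
Let $p,q\in\R^d$, $u=\pm V(q)$, and $s\ge0$. Then
\begin{align}
    M(p+su)&\le e^sM(p),\label{eq:g0}\\
    \norm{\nabla f(p+su)-\nabla f(p)}&\le(e^s-1)M(p)\norm u,\label{eq:g1}\\
    f(p+su)-f(p)-s\ip{\nabla f(p)}{u}&\le(e^s-1-s)M(p)\norm u^2.\label{eq:g2}
\end{align}
\end{proposition}

Bounds of this form are known; see \citet[Lemma~2.5]{vankov2025} and \citet[Lemma~B.2]{oikonomou2026cs}. What matters here is that $p$ and $q$ are unrelated. A scaled gradient computed at an iterate may therefore be followed from a minimizer.

\begin{proposition}[Distortion and descent]
\label{prop:descent}
For all $\rho\ge0$,
\begin{equation}
    e^{-\rho}\le\frac{M(y)}{M(x)}\le e^\rho,\qquad
    \norm{\nabla f(y)-\nabla f(x)}\le(e^\rho-1)\norm{\nabla f(x)}.
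    \label{eq:distortion}
\end{equation}
If $\chi>0$, then
\begin{equation}
    f(x)-f(x^+)\ge\gamma e^{-\rho}\chi\,\frac{\norm{\nabla f(x)}^2}{M(x)}.
    \label{eq:descent}
\end{equation}
\end{proposition}

These inequalities are Theorem~2.5 and Lemma~B.5 of \citet{oikonomou2026cs}. We keep their short computation, which is where the constant $\chi$ comes from.

\subsection{A triangle in the sublevel set}

The next theorem is the new ingredient. Its proof does not use Proposition~\ref{prop:descent}.

\begin{theorem}
\label{thm:distance}
Let $x_\star$ be a global minimizer of $f$, and put $\theta:=\log2$.
\begin{enumerate}[label=(\roman*)]
    \item For every $q\in\R^d$, we have $f\bigl(x_\star+\theta V(q)\bigr)\le f(q)$.
    \item If $f$ is convex and $\rho+\gamma/2\le\theta$, then $\norm{x^+-x_\star}\le\norm{x-x_\star}$.
\end{enumerate}
\end{theorem}

Item (i) extends a familiar fact. For an $L$-smooth function, the quantity $\norm{\nabla f(q)}^2/(2L)$ is a lower bound on the gap at $q$ and an upper bound on the gap at $x_\star+\nabla f(q)/L$. For convex $f$, item (i) puts the triangle with vertices
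\[
    x_\star,\qquad x_\star+\theta V(x),\qquad x_\star+\theta V(y)
\]
inside the sublevel set $\{f\le f(y)\}$. The condition in item (ii) ensures that $x_\star+\rho V(x)+\frac\gamma2V(y)$ belongs to this triangle.

\section{Convergence rates}
\label{sec:rates}

We now state the rates, for the gradient scale in Section~\ref{sec:L} and for the loss scale in Section~\ref{sec:H}. Appendix~\ref{app:rates} proves the two theorems together.

\paragraph{Constants.}
For the iterates of \ref{eq:cssam}, and with $\chi$ as in \eqref{eq:chi}, write
\[
    \beta:=\gamma e^{-\rho}\chi,\qquad \Delta_t:=f(x_t)-f_\star.
\]

\paragraph{Function classes.}
In the convex items, $f$ is convex and has a minimizer $x_\star$, and $R:=\norm{x_0-x_\star}$. In the Polyak--\L{}ojasiewicz (PL) items, there is $\mu>0$ such that $\norm{\nabla f(x)}^2\ge2\mu(f(x)-f_\star)$ for all $x$.

\subsection{\texorpdfstring{The gradient scale: $M=M_L$}{The gradient scale}}
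\label{sec:L}

\begin{theorem}
\label{thm:L}
Assume \eqref{eq:L} and $\chi>0$. For every $T\ge1$, \ref{eq:cssam} with $M=M_L$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
    \item \textit{(Nonconvex rate)}
    $\displaystyle\min_{0\le t<T}\norm{\nabla f(x_t)}^2\le
    \biggl(\sqrt{\frac{L_0\Delta_0}{\beta T}}+\frac{L_1\Delta_0}{\beta T}\biggr)^2$.
    \item \textit{(Convex rate)} If $f$ is convex with a minimizer, then
    $\displaystyle\Delta_T\le\frac{L_0R^2+L_1R\Delta_0}{\beta T}$.
    \item \textit{(PL rate)} If $f$ is $\mu$-PL, then
    $\displaystyle\Delta_T\le\biggl(1-\frac{2\mu\beta}{L_0+L_1\sqrt{2\mu\Delta_0}}\biggr)^T\Delta_0$.
\end{enumerate}
\end{theorem}

\subsection{\texorpdfstring{The loss scale: $M=M_H$}{The loss scale}}
\label{sec:H}

\begin{theorem}
\label{thm:H}
Assume \eqref{eq:H} and $\chi>0$. For every $T\ge1$, \ref{eq:cssam} with $M=M_H$ satisfies the following.
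\begin{enumerate}[label=(\roman*)]
    \item \textit{(Nonconvex rate)}
    $\displaystyle\min_{0\le t<T}\norm{\nabla f(x_t)}^2\le\frac{(H_0+H_1\Delta_0)\Delta_0}{\beta T}$.
    \item \textit{(Convex rate)} If $f$ is convex with a minimizer, then
    $\displaystyle\Delta_T\le\frac{(H_0+H_1\Delta_0)R^2}{\beta T}$.
    \item \textit{(PL rate)} If $f$ is $\mu$-PL, then
    $\displaystyle\Delta_T\le\biggl(1-\frac{2\mu\beta}{H_0+H_1\Delta_0}\biggr)^T\Delta_0$.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the original theorems.}
Substituting the value of $\beta$ gives exactly the bounds (16)--(21) of \citet{oikonomou2026cs}. The hypotheses are also theirs, except that the convex items no longer require $c_0\ge0$. This enlarges the parameter range. For example, $(\rho,\gamma)=(0.2,0.4)$ gives $\chi\approx0.36$ and $c_0\approx-0.06$. At $\rho=0$, the upper limit on $\gamma$ rises from $4\log2-2\approx0.77$ to the positive root of $e^\gamma=1+2\gamma$, which is about $1.26$.

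\begin{remark}
The original lemmas are stated for any \emph{admissible} scale, meaning a bound on the Hessian norm that satisfies the conclusions of Lemma~\ref{lem:scale} for some $\kappa\ge0$. Our proofs of Propositions~\ref{prop:growth} and~\ref{prop:descent} hold in that generality. Theorem~\ref{thm:distance} uses one more property, which is evident for $M_L$ and $M_H$: the scale is smallest at a minimizer of $f$. The original argument does not use this property, and it is what makes the triangle available.
\end{remark}

\section{Conclusion}

The rates of CS-SAM follow from one exponential Taylor bound. Applied along the update, together with the distortion estimate, it gives descent. Applied at an arbitrary point and at a minimizer, it gives a triangle inside a sublevel set, and convexity then keeps the iterates from moving away from the minimizer. The second argument needs no comparison between the two gradients of an iteration. As a result, every parameter pair with $\chi>0$ also has the convex rate.

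\begin{thebibliography}{99}
\small

\bibitem[Adly and Le(2026)]{adly2026}
S.~Adly and B.~K. Le.
Stationarity floors and vanishing perturbations in sharpness-aware minimization.
arXiv:2608.06692, 2026.

\bibitem[Alimisis et~al.(2025)]{alimisis2025}
F.~Alimisis, R.~Islamov, and A.~Lucchi.
Why do we need warm-up? A theoretical perspective.
arXiv:2510.03164, 2025.

\bibitem[Andriushchenko and Flammarion(2022)]{andriushchenko2022}
M.~Andriushchenko and N.~Flammarion.
Towards understanding sharpness-aware minimization.
In \emph{ICML}, 2022.

\bibitem[Bartlett et~al.(2023)]{bartlett2023}
P.~L. Bartlett, P.~M. Long, and O.~Bousquet.
The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima.
\emph{JMLR}, 24, 2023.

\bibitem[Foret et~al.(2021)]{foret2021}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur.
Sharpness-aware minimization for efficiently improving generalization.
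In \emph{ICLR}, 2021.

\bibitem[Khanh et~al.(2024)]{khanh2024}
P.~D. Khanh, H.-C. Luong, B.~S. Mordukhovich, and D.~B. Tran.
Fundamental convergence analysis of sharpness-aware minimization.
In \emph{NeurIPS}, 2024.

\bibitem[Nesterov(2018)]{nesterov2018}
Y.~Nesterov.
\emph{Lectures on Convex Optimization}.
Springer, second edition, 2018.

\bibitem[Oikonomou and Loizou(2026a)]{oikonomou2026cs}
D.~Oikonomou and N.~Loizou.
Curvature-scaled sharpness-aware minimization: Convergence beyond smoothness.
arXiv:2610.29192, 2026.

\bibitem[Oikonomou and Loizou(2026b)]{oikonomou2026polyak}
D.~Oikonomou and N.~Loizou.
Adaptive sharpness-aware minimization with a Polyak-type step size: A theory-grounded scheduler.
arXiv:2606.01827, 2026.

\bibitem[Polyak(1963)]{polyak1963}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

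\bibitem[Si and Yun(2023)]{si2023}
D.~Si and C.~Yun.
Practical sharpness-aware minimization cannot converge all the way to optima.
In \emph{NeurIPS}, 2023.

\bibitem[Vankov et~al.(2025)]{vankov2025}
D.~Vankov, A.~Rodomanov, A.~Nedich, L.~Sankar, and S.~U. Stich.
Optimizing $(L_0,L_1)$-smooth functions by gradient methods.
In \emph{ICLR}, 2025. arXiv:2410.10800.

\bibitem[Vaswani and Babanezhad(2025)]{vaswani2025}
S.~Vaswani and R.~Babanezhad.
Armijo line-search can make (stochastic) gradient descent provably faster.
In \emph{ICML}, 2025.

\bibitem[Vaswani et~al.(2026)]{vaswani2026}
S.~Vaswani, Y.~Sun, and R.~Babanezhad.
Convergence of steepest descent and Adam under non-uniform smoothness.
In \emph{ICML}, 2026. arXiv:2605.30648.

\bibitem[Zhang et~al.(2020)]{zhang2020}
J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie.
Why gradient clipping accelerates training: A theoretical justification for adaptivity.
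In \emph{ICLR}, 2020.

\end{thebibliography}

\newpage
\appendix
\part*{Supplementary Material}

Appendix~\ref{app:related} records where the ingredients come from. Appendices~\ref{app:lemma}--\ref{app:rates} contain the complete proof.

\section{Further Related Work}
\label{app:related}

\paragraph{SAM under classical smoothness.}
With a fixed radius, SAM may cycle or stall away from stationary points \citep{bartlett2023,si2023}. Convergence proofs for its variants commonly bound the difference between the two gradients of an iteration \citep{andriushchenko2022,khanh2024,adly2026}. Recursions for the distance to a minimizer, for unnormalized SAM with Polyak steps, appear in \citet{oikonomou2026polyak}. We use the gradient difference only to prove descent.

\paragraph{Growth under generalized smoothness.}
The conclusions of Lemma~\ref{lem:scale} are those of \citet[Proposition~2.4(ii)--(iii)]{oikonomou2026cs}, and for $M_L$ we use the usual Gr\"onwall argument. For $M_H$, both \citet[Lemmas~2 and~3]{vaswani2026} and \citet[Lemma~B.7]{oikonomou2026cs} prove the sharper estimate $\norm{\nabla f}^2\le2H_0(f-f_\star)+H_1(f-f_\star)^2$, as well as the exponential growth bound on the scale. The former proof also uses exponential integrating factors. We apply this classical device to the scale itself and skip the sharper estimate.

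\paragraph{Distances, sublevel sets, and rates.}
For gradient descent under \eqref{eq:L}, monotonicity of the distance to a minimizer is part of \citet[Theorem~3.2]{vankov2025}. Comparing a sublevel set with a neighborhood of the minimizer through a supporting hyperplane is the idea behind the analysis of normalized gradient steps in \citet[Lemma~3.2.1]{nesterov2018}; see also \citet[Section~4]{vankov2025}. Theorem~\ref{thm:distance} is in the same spirit, but we have not seen such an argument for SAM. One of the two inequalities that we add to prove its item (i) is the gap bound of \citet[Lemma~B.3]{oikonomou2026cs}, including the choice of step $\log2$. The scalar recursions in Appendix~\ref{app:rates} are standard \citep{polyak1963,nesterov2018} and also conclude the original proof.

\section{Auxiliary lemma}
\label{app:lemma}

\begin{lemma}
\label{lem:scale}
Let $\kappa=L_1$ if $M=M_L$, and $\kappa=\sqrt{H_1}$ if $M=M_H$. For all $p,q\in\R^d$,
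\[
    \kappa\norm{\nabla f(p)}\le M(p),\qquad
    M(q)\le e^{\kappa\norm{q-p}}M(p),\qquad M(p)>0.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $n$ and put $m(s):=M(p+sn)\ge0$.

For $M_L$, the first claim holds by definition. The function $m$ is locally Lipschitz, and almost everywhere $m'(s)\le L_1\norm{\nabla^2f(p+sn)}\le\kappa m(s)$.

For $M_H$, we have $m''(s)\le H_1\norm{\nabla^2f(p+sn)}\le\kappa^2m(s)$. Thus $r:=m'+\kappa m$ satisfies $r'\le\kappa r$, so $e^{-\kappa s}r(s)$ is nonincreasing. If $r(0)<0$, then
\[
    m'(s)\le r(s)\le e^{\kappa s}r(0)\le r(0)<0\qquad\text{for all }s\ge0,
\]
which contradicts $m\ge0$. Hence $-m'(0)\le\kappa m(0)$ for every $p$ and $n$, that is, $\norm{\nabla M}\le\kappa M$ everywhere. This gives $m'\le\kappa m$. Since $\nabla M=\kappa^2\nabla f$, it also gives the first claim, which is trivial if $\kappa=0$.

For either scale, then, $e^{-\kappa s}m(s)$ is nonincreasing, which is the second claim. In particular, if $M$ vanishes at one point, it vanishes everywhere. This is impossible for $M_L\ge L_0$. For $M_H$, it would make $f$ affine and bounded below, hence constant.
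\end{proof}

\section{Proofs for Section~\ref{sec:step}}
\label{app:step}

\begin{proof}[Proof of Proposition~\ref{prop:growth} (growth bounds)]
Lemma~\ref{lem:scale} gives $\kappa\norm u\le1$ and hence \eqref{eq:g0}. The derivative of $s\mapsto\nabla f(p+su)$ therefore has norm at most $e^sM(p)\norm u$, and integration gives \eqref{eq:g1}. The left side of \eqref{eq:g2} vanishes at $s=0$ and has derivative
\[
    \ip{\nabla f(p+su)-\nabla f(p)}{u}\le(e^s-1)M(p)\norm u^2.
\]
A second integration gives \eqref{eq:g2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent} (distortion and descent)]
With $s=\rho$, apply \eqref{eq:g0} and \eqref{eq:g1} from $x$ along $V(x)$, and \eqref{eq:g0} from $y$ along $-V(x)$. This gives \eqref{eq:distortion}. Consequently, $g:=\nabla f(x)$ and $h:=\nabla f(y)$ satisfy $\ip gh\ge(2-e^\rho)\norm g^2$ and $\norm h\le e^\rho\norm g$. Now \eqref{eq:g2}, from $x$ along $-V(y)$ with $s=\gamma$, yields
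\[
    f(x)-f(x^+)
    \ge\frac{\gamma}{M(y)}\left(\ip gh-\frac{e^\gamma-1-\gamma}{\gamma}\,\frac{M(x)}{M(y)}\norm h^2\right)
    \ge\frac{\gamma\chi\norm g^2}{M(y)}
    \ge\frac{\gamma e^{-\rho}\chi\norm g^2}{M(x)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance} (distance to a minimizer)]
\emph{(i)} Put $E:=M(q)\norm{V(q)}^2=\ip{\nabla f(q)}{V(q)}$. We have $\nabla f(x_\star)=0$, and $M(x_\star)\le M(q)$ because $M(x_\star)$ equals $L_0$ or $H_0$. Apply \eqref{eq:g2} with $s=\theta$, once from $x_\star$ along $V(q)$ and once from $q$ along $-V(q)$. Since $e^\theta-1-\theta=1-\theta$, we get
\[
    f\bigl(x_\star+\theta V(q)\bigr)\le f_\star+(1-\theta)E,
    \qquad
    f_\star\le f\bigl(q-\theta V(q)\bigr)\le f(q)+(1-2\theta)E.
\]
Adding these proves (i), as $3\theta=\log8>2$.

\medskip\noindent
\emph{(ii)} Convexity gives $f(y)\ge f(x)+\rho\ip{\nabla f(x)}{V(x)}\ge f(x)$. By (i), the convex set $\{f\le f(y)\}$ thus contains $x_\star+\theta V(x)$ and $x_\star+\theta V(y)$, as well as $x_\star$. Since $\rho/\theta+\gamma/(2\theta)\le1$, it contains their convex combination
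\[
    z:=x_\star+\rho V(x)+\tfrac\gamma2V(y).
\]
Note that $z-y=x_\star-x+\frac\gamma2V(y)$. Expanding the square and using convexity at $y$,
\[
    \norm{x^+-x_\star}^2-\norm{x-x_\star}^2
    =2\gamma\ip{V(y)}{z-y}
    \le\frac{2\gamma}{M(y)}\bigl(f(z)-f(y)\bigr)\le0.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:rates}}
\label{app:rates}

\begin{proof}[Proof of Theorems~\ref{thm:L} and~\ref{thm:H}]
Set $(A,B):=(L_0,L_1)$ for $M_L$ and $(A,B):=(H_0+H_1\Delta_0,\,0)$ for $M_H$. In both cases $A>0$, and the claims are the bounds of Theorem~\ref{thm:L} with $(A,B)$ in place of $(L_0,L_1)$. Write $G_t:=\norm{\nabla f(x_t)}$. By \eqref{eq:descent}, $\Delta_t$ is nonincreasing, so $M(x_t)\le A+BG_t$ and
\begin{equation}
    \Delta_t-\Delta_{t+1}\ge\beta\,\psi(G_t),\qquad\text{where }\psi(s):=\frac{s^2}{A+Bs}\text{ is increasing on }[0,\infty).
    \label{eq:progress}
\end{equation}

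\noindent
\emph{(i)} Let $G:=\min_{t<T}G_t$. Summing \eqref{eq:progress} gives $\beta T\psi(G)\le\Delta_0$. Equivalently, $G(G-b)\le a$, where $a=A\Delta_0/(\beta T)$ and $b=B\Delta_0/(\beta T)$. Hence $G\le\sqrt a+b$.

\medskip\noindent
\emph{(ii)} By $\chi>0$, $e^{3\rho}\ge e^\rho$, and Jensen's inequality,
\[
    2>e^\rho\,\frac{e^\gamma-1}{\gamma}=\int_0^1e^{\rho+\gamma s}\,ds\ge e^{\rho+\gamma/2}.
\]
So Theorem~\ref{thm:distance}(ii) applies, and $\norm{x_t-x_\star}\le R$ for all $t$. Convexity gives $\Delta_t\le\ip{\nabla f(x_t)}{x_t-x_\star}\le RG_t$. We may assume $\Delta_T>0$, so that $R>0$ and $\Delta_t>0$ for $t\le T$. For $t<T$, \eqref{eq:progress} gives
\[
    \Delta_t-\Delta_{t+1}\ge\beta\,\psi(\Delta_t/R)
    =\frac{\beta\Delta_t^2}{AR^2+BR\Delta_t}
    \ge\frac{\beta\Delta_t\Delta_{t+1}}{AR^2+BR\Delta_0}.
\]
Dividing by $\Delta_t\Delta_{t+1}$ and summing yields $1/\Delta_T\ge\beta T/(AR^2+BR\Delta_0)$.

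\medskip\noindent
\emph{(iii)} Since $G_t\ge\sqrt{2\mu\Delta_t}$ and $\Delta_t\le\Delta_0$, \eqref{eq:progress} gives
\[
    \Delta_{t+1}\le\Delta_t-\frac{2\mu\beta\Delta_t}{A+B\sqrt{2\mu\Delta_t}}\le\lambda\Delta_t,
    \qquad\lambda:=1-\frac{2\mu\beta}{A+B\sqrt{2\mu\Delta_0}}.
\]
If $\Delta_0=0$, all gaps vanish. Otherwise $0\le\Delta_1\le\lambda\Delta_0$ forces $\lambda\ge0$, and iterating gives $\Delta_T\le\lambda^T\Delta_0$.
\end{proof}

\end{document}
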